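# Goal scoring with random payoffs and arbitrary aspiration levels: the approximation threshold is two

Claude

*Autonomous unpublished manuscript*

**Abstract** Goal scoring asks for a decision that misses as few goals as possible. Yang, Sim and Xu replaced this count by a quasi-convex *coherent loss* for the sake of tractability. We determine what tractability itself costs when the payoffs are linear with Gaussian coefficients, while the aspiration levels, the grouping of subtasks into goals and the feasible polyhedron are chosen by an adversary who has seen the coefficients. With polynomially many subtasks, of which the optimal number of missed goals is at least a fixed fraction, the optimum can be approximated within any factor above two in polynomial time. No factor below two is possible unless NP ⊆ BPP. We also quantify the cost of convexity. If the optimum misses a fraction $\eta$ of singleton goals, a decision that minimizes every coherent loss can miss a fraction of order $\sqrt\eta$. In contrast, a cutting-plane method attains order $\eta\ln(1/\eta)$ in fully polynomial time, for all independent subgaussian coefficients. The count lies within the same logarithmic factor of a quasi-convex function, and this is sharp for random signs.

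**Keywords** Satisficing · Goal scoring · Coherent loss · Chance constraints · Approximation algorithms

**Mathematics Subject Classification** 90C15 · 90C26 · 68W25

## 1 Introduction

A satisficing decision maker, in the sense of Simon [25], judges a decision by the aspiration levels that it reaches. Yang, Sim and Xu [26] studied the case of many competing goals, which they called goal scoring. It includes classification and the sample average approximation of chance constraints. They axiomatized coherent losses and identified the smallest one that bounds the fraction of missed goals from above.

Most of their axioms are properties of the count itself. Quasi-convexity is not, and they adopt it as a substitute for tractability. This leaves open the question behind their work. *How close to the minimum number of missed goals can a tractable method come, and how much is lost by convexifying?*

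In the worst case no constant factor is achievable [2,3]. We therefore let the coefficients of the payoffs be random, and assume nothing about the aspiration levels. The levels may depend on the coefficients and may range over exponentially many scales. The following table summarizes our results for Gaussian coefficients and many singleton goals, of which the optimum misses a fixed small fraction $\eta$.

| Approach | Bound on the fraction missed | Source |
|---|---|---|
| Coherent losses | no better than order $\sqrt\eta$ | Theorem 4 |
| Quasi-convex bounds that may depend on the instance | $\eta\ln(1/\eta)$, up to a factor $O(\ln\ln(1/\eta))$ | Theorems 3 and 4 |
| Polynomial-time algorithms | threshold $2\eta$ | Theorems 1 and 2 |

The number two has a simple origin. Suppose that the current decision misses noticeably more than twice as many goals as the optimum. Then moving to the optimum improves noticeably more than half of the violated payoffs. A Gaussian payoff improves with probability one half, so the moments of the violated subtasks must reveal something about the direction of the move. They reveal only a short list of candidate directions, and the difficulty is to keep these lists from multiplying across scales. We show that at each scale only a few well-separated decisions need to be kept.

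Section 2 defines the model and discusses earlier work. Section 3 states the results and proves the lower bounds, and Sect. 4 gives applications. The longer proofs, those of Theorems 1 and 3, are in Sect. 5. Section 6 concludes.

**Notations** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. For $a\in\mathbb R^d$ we put $\bar a=(1,a)\in\mathbb R^{d+1}$. The standard normal distribution function is $\Phi$. The length of the input is $N$.

## 2 Goal scoring with random directions

Let $a_1,\dots,a_m\in\mathbb R^d$ be independent samples, called *directions*, from a distribution with mean zero and identity covariance. We consider three cases.

- *Gaussian*: the distribution is $\mathcal N(0,I)$.
- *Subgaussian*: the coordinates are independent, with subgaussian norms bounded by a constant. This includes the Gaussian case and uniform random signs.
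- *Log-concave*: the distribution has a log-concave density.

After seeing the directions, an adversary builds an *instance*. A *subtask* is a triple $(j,y,\tau)$ with $j\le m$, $y\in\{-1,1\}$ and aspiration level $\tau\in\mathbb Q$. Its *premium* at $w\in\mathbb R^{d+1}$ is
$$u(w)=y\,\bar a_j^\top w-\tau .$$
A *goal* is a nonempty set of subtasks, and it is missed if one of its premiums is negative. Different goals must use different directions. The adversary also chooses a nonempty feasible set $\mathcal W$, given as a rational polyhedron or as a rational linear image of one. Let $\nu(w)$ be the number of missed goals, and let
$$\mathrm{OPT}=\min_{w\in\mathcal W}\nu(w). \tag{1}$$

The constant coordinate and the linear image allow for any known mean and covariance. Indeed, $(\mu+Qa_j)^\top x=\bar a_j^\top w$ for $w=(\mu^\top x,Q^\top x)$. To make the input finite, we round the directions to $m$ binary places. Every random event in our upper bounds depends on the directions alone, so the guarantees hold for all instances simultaneously.

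For singleton goals, (1) is the minimum unsatisfied linear relations problem. With arbitrary directions, the known approximation ratios grow almost linearly in the dimension, and every constant ratio is NP-hard [2,3]. The usual convex substitutes are the CVaR approximation [21], the closely related minimal coherent loss [26], and refinements such as ALSO-X [18]. Ben-David et al. [7] proved worst-case limits for cumulative convex losses.

Much more is known for unconstrained classification with random features, and we claim no improvement there. Constant factors under log-concave distributions are due to Awasthi, Balcan and Long [5] for homogeneous halfspaces and to Zheng [27] for affine ones. There is a proper approximation scheme for homogeneous halfspaces under the Gaussian [13]. For random signs, Chandrasekaran et al. [9] obtained a fixed power of the optimal error, and the recent preprint [28] addresses nearly linear error. The closest work to Theorem 3 is by Diakonikolas, Kane and Ma [14]. One of their partial learners for halfspaces uses two moments and loses a polylogarithmic factor in fully polynomial time.

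These results do not cover (1). An aspiration level acts as one more feature, written by the adversary, so the augmented vector satisfies none of their distributional assumptions. The decision must also lie in an arbitrary polyhedron.

We borrow several ideas. The extraction of a small subspace from Hermite moments follows [13]. The bounding of a list through nearly disjoint sets of tight constraints comes from list-decodable regression [19]. Cutting planes built from reweighted noisy examples appear in [11]. Our weights are a variant of Forster's transform [15,16] that acts on only a few eigendirections, and the counting of reweighted rows is as in [12].

## 3 The cost of tractability and of convexity

### 3.1 The approximation threshold

**Theorem 1** *For every $\zeta\in(0,1)$ there is a constant $C$ with the following property. Let the directions be Gaussian, let $0<\eta\le1/2$ with $\eta m$ an integer, and let $m\ge(2d/\eta)^C$. With probability at least $1-1/\sqrt m$, for every instance, a deterministic algorithm finds $w\in\mathcal W$ with*
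$$\nu(w)\le(2+\zeta)\max\{\mathrm{OPT},\eta m\}.$$
*Its running time is $N^{O(1)}\exp\big(C\ln^C(e/\eta)\big)$, where the exponent of $N$ is an absolute constant.*

The time is polynomial for fixed $\eta$, and more generally for $\eta\ge\exp(-(\ln N)^{1/C})$. It is always quasi-polynomial. The factor does not depend on the number of subtasks in a goal, and neither the aspiration levels nor the feasible set is relaxed. The next theorem shows that the factor is optimal.

**Theorem 2** *Fix $\zeta\in(0,1)$, a rational $\eta\in(0,1/2]$ and $C\ge2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm attains $\nu(w)\le(2-\zeta)\max\{\mathrm{OPT},\eta m\}$, with probability $2/3$, on all instances with $m\ge(2d/\eta)^C$ Gaussian directions. This holds even for singleton goals.*

*Proof* We use the hardness of maximizing a norm over a polytope [6,8], and recall a short derivation. A Label Cover instance is a biregular bipartite graph with a map from left labels to right labels on each edge. For every $\delta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which none satisfies more than a fraction $\delta$ [4,23].

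Assign a probability vector $p_v$ over labels to each vertex. On every edge, require the image of the left vector to equal the right vector. Let $\mathcal W$ consist of the points $w=(0,(p_v)_v)$, where $v$ ranges over the $k$ right vertices. If $\mathcal W$ is empty, the instance is unsatisfiable and we are done.

In the satisfiable case, $\mathcal W$ contains a point of norm $\sqrt k$. In general, drawing all labels independently satisfies an expected fraction $\|w\|^2/k$ of the edges. So in the other case $\|w\|\le\sqrt{\delta k}$ throughout $\mathcal W$.

Draw polynomially many directions, with $m\ge(2d/\eta)^C$ and $\eta m$ an integer, and let all signs be $+1$. Give the first $n_0=\lceil(2-\zeta/2)\eta m\rceil$ goals a common level between $\delta^{1/4}\sqrt k$ and $2\delta^{1/4}\sqrt k$. Give every other goal the level $-\|a_j\|_1$, which is always reached.

Since $d/n_0\to0$, the empirical frequencies of halfspaces converge uniformly. With probability $1-o(1)$, we therefore have $\mathrm{OPT}\le(\Phi(2\delta^{1/4})+o(1))n_0$ in the first case and $\mathrm{OPT}\ge(\Phi(\delta^{-1/4})-o(1))n_0$ in the second. For small $\delta$, the first bound is at most $\eta m$ and the second exceeds $(2-\zeta)\eta m$. The algorithm would distinguish the two cases. □

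### 3.2 Approximate quasi-convexity

At the price of a logarithm, we obtain fully polynomial time, an additive term linear in $d$, and much more general distributions. For $1\le t\le m$, put
$$\psi(t)=\begin{cases}C\big(d+t\ln(em/t)\big)&\text{for subgaussian directions,}\\[2pt] C(d+t)\ln^2(em/t)&\text{for log-concave directions.}\end{cases}$$
Here $C$ is a large constant. It depends only on the subgaussian norm in the first case, and is absolute in the second.

**Theorem 3** *With probability at least $1-1/\sqrt m$, the following hold for every instance and every integer $1\le t\le m$.*

1. *A convex combination of points that each miss at most $t$ goals misses at most $\psi(t)$ goals.*
2. *If $\mathrm{OPT}\le t$, a deterministic algorithm finds $w\in\mathcal W$ with $\nu(w)\le\psi(t)$ in time $N^{O(1)}$.*

For arbitrary directions, Carathéodory's theorem gives only $(d+2)t$ in the first statement.

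To express that statement as a loss function, let $\hat\nu(w)$ be the least $t$ with $w\in\operatorname{conv}\{\nu\le t\}$, and set $\psi(0)=0$. For subgaussian directions $\psi$ is increasing, so $\psi\circ\hat\nu$ is quasi-convex, and
$$\nu\le\psi\circ\hat\nu\le\psi\circ\nu .$$
Thus convexifying the whole count, as proposed in [26], can be very accurate if the loss is allowed to depend on the instance. The algorithm does not evaluate this loss. It only finds cuts.

### 3.3 Limits of convex losses

**Theorem 4** *Fix a sufficiently small $\eta>0$ and $d\ge\log_2(1/\eta)$, and put $t=\lfloor\eta m\rfloor$. With probability tending to one as $m\to\infty$, there are instances with $m$ singleton goals as follows.*

1. *For Gaussian directions, $\mathrm{OPT}\le t$, but a decision that misses at least $\sqrt\eta\,m/5$ goals minimizes every non-increasing, order invariant, quasi-convex function of the premiums. In particular, it minimizes every coherent loss.*
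2. *There are $k$ decisions that each miss $t$ goals and whose average misses $kt$ goals. Here $k=\lfloor\log_2(1/(2\eta))\rfloor$ for random signs, and $k=\Omega\big(\ln(1/\eta)/\ln\ln(1/\eta)\big)$ for Gaussian directions.*

*Proof* **Claim 1.** Let $z_j$ be the first coordinate of $a_j$, multiplied by a common sign chosen so that $\sum_jz_j\le0$. Let $\mathcal W$ be the segment on which the premiums are $u_j(x)=xz_j-\tau_j$, with $x\in[0,1]$.

By the law of large numbers, we can choose a set $B$ of $t$ indices with $z_j\le-1$, and a set $V$ of $\lceil\sqrt\eta\,m/5\rceil$ indices with $z_j\in[\sqrt\eta,2\sqrt\eta]$. Put $S=B\cup V$. Then $\sum_Sz_j\le0$ for large $m$. Set $\tau_j=\tau:=\min_Vz_i$ on $S$, and $\tau_j=-M$ elsewhere, where $M=\max_i|z_i|$. The decision $x=1$ misses only $B$, while $x=0$ misses all of $S$.

By order invariance and quasi-convexity, replacing a vector by an average of its permutations does not increase the loss. Starting from $u(x)$, average the entries within $S$ and within its complement. The common value on $S$ is then at most $-\tau$.

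If the value off $S$ exceeds $M$, move toward the overall mean until it equals $M$. This is possible because the total is at most that of $u(0)$. For the same reason, the value on $S$ is still at most $-\tau$. In either case we reach a vector that is at most $u(0)$ in every entry. Hence the loss of $u(0)$ is at most that of $u(x)$.

**Claim 2.** For $l\le k$, let $f_l(a)$ be the $l$-th coordinate of $a$ minus the mean of its first $k$ coordinates. Write $f_l(a)=\bar a^\top w^l$, so that $\sum_lw^l=0$. The regions
$$E_l=\{a:f_i(a)>0\text{ for all }i\ne l\}$$
are disjoint, since $f_l<0$ on $E_l$.

For random signs, $E_l$ occurs when coordinate $l$ is $-1$ and the other $k-1$ coordinates are $+1$. This has probability $2^{-k}$. For Gaussians, it occurs when coordinate $l$ is at most $-1$ and the others lie in $[0,1/k]$. This has probability at least $(7k)^{-k}$.

Take the largest $k$ for which the relevant bound is at least $2\eta$, and choose $t$ directions in each region. Give a chosen $a_j\in E_l$ the level $\min_{i\ne l}f_i(a_j)>0$, and give all other directions very negative levels. Each $w^l$ misses $t$ goals, and the origin misses $kt$. □

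By Claim 2, every quasi-convex upper bound on $\nu$ is at least $kt$ at some point where $\nu=t$. The term $d$ in $\psi$ is also needed. If $d$ directions are linearly independent, their premiums can be set freely. So there are $d$ decisions, each missing one of these goals, whose average misses all of them.

## 4 Practical applications

### 4.1 Example: joint chance constraints

Consider the sampled chance-constrained program
$$c^*=\min\Big\{c^\top x:\ x\in\mathcal X,\ \ A^ix\ge b^i\text{ for all but }\beta n\text{ of the scenarios }i\le n\Big\}. \tag{2}$$
Assume that it is feasible, that $\mathcal X$ is a rational polytope, and that $0<\beta\le1/2$ with $\beta n$ an integer. Each $A^i$ has $r$ rows of the form $\mu+Qa_j$, with independent Gaussian directions $a_j$. The right-hand sides $b^i$ are arbitrary. They may be heavy-tailed, discrete, or dependent on the matrices.

**Corollary 1** *Let $nr\ge(2dr/\beta)^C$, with $C$ as in Theorem 1. With probability at least $1-1/\sqrt{nr}$, one can find $x\in\mathcal X$ with $c^\top x\le c^*$ that violates at most $(2+\zeta)\beta n$ scenarios. The time is $N^{O(1)}\exp(C\ln^C(er/\beta))$.*

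*Proof* Treat each scenario as a goal, so that $m=nr$ and $\eta=\beta/r$. Add the constraint $c^\top x\le\lambda$. The algorithm of Theorem 1 succeeds for every $\lambda\ge c^*$, and success can be checked. Bisection therefore gives a successful $\lambda\le c^*+2^{-p}$ for any polynomial $p=p(N)$.

Now minimize the cost over $\mathcal X$ subject to the scenarios that were satisfied. The resulting value and $c^*$ are rationals whose sizes are bounded by a fixed polynomial. For large $p$, that value is therefore at most $c^*$. □

In the same way, Theorem 3 gives a violated fraction $O(\beta\ln(er/\beta)+d/n)$ in fully polynomial time for subgaussian directions.

### 4.2 Example: constrained classification and regression

The subtasks $(j,y_j,\tau_j)$ describe linear classification with arbitrary labels and a required margin $\tau_j$ for each example. The polyhedron $\mathcal W$ carries linear constraints on the classifier, such as those in Sect. 4.1 of [26].

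A goal with two subtasks of opposite signs on one direction requires $\bar a_j^\top w$ to lie in a prescribed interval. This is consensus maximization, which is hard to approximate in the worst case [10]. For Gaussian covariates and arbitrary intervals, Theorem 1 approximates the number of outliers within $2+\zeta$ without widening any interval.

## 5 Proofs of technical results

We begin with conventions shared by both algorithms. Euclidean projection onto $\mathcal W$ is a convex quadratic program, so it takes polynomial time. Standard size estimates for rational polyhedra [17] give $R=2^{\mathrm{poly}(N)}$ and $\xi=2^{-\mathrm{poly}(N)}$ with two properties.

- Some optimal decision $w^*$ has $\|w^*\|\le R$.
- If a point within distance $\xi$ of $\mathcal W$ has premiums at least $-\xi$ on a set of subtasks, then some point of $\mathcal W$ has non-negative premiums on that set.

Call $w$ *$s$-acceptable* if it is within $\xi$ of $\mathcal W$ and fewer than $s$ goals have a premium below $-\xi$. From such a point, one linear program produces a feasible decision that misses fewer than $s$ goals.

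Suppose that $w$ is within $\xi$ of $\mathcal W$ but is not $s$-acceptable. Choose $s$ subtasks $(j_i,y_i,\tau_i)$ with premiums below $-\xi$, from distinct goals. Their indices $j_i$ are distinct. We call the vectors $b_i=y_i\bar a_{j_i}$ the *witnesses* of $w$. Put $\xi'=\xi/(2\max_j\|\bar a_j\|)$. If $\mathrm{OPT}\le t$ and $\|w'-w^*\|\le\xi'$, then
$$b_i^\top(w'-w)>\xi/2\quad\text{for all but at most $t$ indices } i. \tag{3}$$
Indeed, the inequality holds whenever $w^*$ attains the goal containing the $i$-th subtask.

### 5.1 Proof of Theorem 1

The algorithm tries every integer $t\in[\eta m,m]$ and returns the best decision found. We analyze $t=\max\{\mathrm{OPT},\eta m\}$. Put $s=\lceil(2+\zeta)t\rceil$ and $L=\ln(e/\eta)$. It suffices to find an $s$-acceptable point. After deleting dominated subtasks, each direction carries at most one subtask of each sign, so there are at most $2m$ subtasks.

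**Step 1: properties of the sample.** Let $\mathrm{He}_l$ be the monic Hermite polynomials for the standard normal law. There is an integer $q=q(\zeta)$ such that, with $\gamma=1/q$, every finitely supported random variable $Z$ satisfies
$$\max_{1\le l\le q}|\mathbb E\,\mathrm{He}_l(Z)|\le\gamma\quad\Longrightarrow\quad\mathbb P(Z\le-\gamma)>\frac1{2+\zeta}. \tag{4}$$
Otherwise, take a counterexample $Z_q$ for each $q$. Every moment of $Z_q$ converges to the corresponding normal moment. Hence $Z_q$ converges in distribution to $\mathcal N(0,1)$, and $\mathbb P(Z_q\le-1/q)\to1/2$, a contradiction.

**Lemma 1** *Let $g\sim\mathcal N(0,I)$ and $\theta=3(2L)^{q/2}$. If $C$ is large enough, the following hold with probability at least $1-1/\sqrt m$.*

(G1) *For every $v\ne0$, at most $\eta^2m/32$ indices satisfy $|\bar a_j^\top v|\le\eta^2\|v\|/100$.*

(G2) *For every polynomial $p$ of degree at most $q$ with $\mathbb E\,p(g)^2\le1$, we have $\sum_jp(a_j)^2\le2m$, and at most $\eta^2m$ indices satisfy $|p(a_j)|>\theta$.*

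*Proof* For a unit vector $v=(v_0,v')$ and $\rho\le1/4$, we have $\mathbb P(|\bar g^\top v|\le\rho)\le2\rho$. If $\|v'\|\ge1/2$, this holds because the density of $\bar g^\top v$ is at most one. Otherwise $|v_0|\ge3/4$, and a normal density at distance at least $1/2$ from its mean is again at most one.

Gaussian hypercontractivity [22] states that $\|p\|_r\le(r-1)^{q/2}\|p\|_2$ for $r\ge2$. With $r=2L$, Markov's inequality gives $\mathbb P(|p(g)|>e(2L)^{q/2})\le\eta^2/e^2$.

Both families of events have VC dimension $O(K)$, where $K=(d+1)^q$. With probability $1-1/m$, all their empirical frequencies are within $O(\sqrt{(K+\ln m)/m})\le\eta^2/100$ of their probabilities.

Next take an orthonormal basis of the polynomials of degree at most $q$. By hypercontractivity, each entry of its empirical Gram matrix has variance at most $9^q/m$. The matrix is therefore within $1/2$ of the identity in Frobenius norm, except with probability $4K^29^q/m$.

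Finally, with probability $1-1/m$ all coordinates are at most $m$ in absolute value. Rounding then changes every $p(a_j)$ by at most $2^{-m/2}$, which the slack in the estimates absorbs. □

From now on we assume (G1) and (G2).

**Step 2: a short list of directions.**

**Lemma 2** *There is $\alpha\in(0,1)$ with $\alpha^{-2}=O_\zeta(L^q)$ such that the following holds. Given $w\in\mathcal W$ that is not $s$-acceptable, one can compute at most $\alpha^{-2}$ unit vectors, one of which, $e$, satisfies*
$$e^\top(w^*-w)\ge\alpha\|w^*-w\|.$$

*Proof* Let $H_l(a)$ be the Hermite tensor, that is, the symmetric tensor with $\langle H_l(a),x^{\otimes l}\rangle=\mathrm{He}_l(a^\top x)$ for unit $x$. It satisfies $H_l(-a)=(-1)^lH_l(a)$, and $\mathbb E\langle H_l(g),T\rangle^2=l!\,\|T\|_F^2$ for symmetric $T$. From the witnesses of $w$, form
$$T_l=\frac1s\sum_{i=1}^sH_l(y_ia_{j_i}),\qquad l=1,\dots,q.$$

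If $T_l\ne0$, apply (G2) to $p=\langle H_l(\cdot),T_l\rangle/(\sqrt{l!}\,\|T_l\|_F)$. Bounding the terms larger than $\theta$ by Cauchy–Schwarz, and using $s\ge2\eta m$, we get
$$\frac{\|T_l\|_F}{\sqrt{l!}}\le\frac1s\sum_i|p(a_{j_i})|\le\theta+\frac{\sqrt{\eta^2m\cdot2m}}{s}\le\theta+1 .$$
View $T_l$ as a $d\times d^{l-1}$ matrix, and put $G=\sum_lT_lT_l^\top$. Then $\operatorname{tr}G\le\Theta:=q\cdot q!\,(\theta+1)^2$.

Output the vectors $\pm(1,0)$ and $\pm(0,e_i)$, where $e_i$ ranges over orthonormal eigenvectors of $G$ with eigenvalues $\lambda_i\ge\gamma^2/2$. With $\alpha=\gamma/(3\sqrt\Theta)$, there are at most $2+4\Theta/\gamma^2\le\alpha^{-2}$ of them.

Write $v=w^*-w=(v_0,v')$. If $|v_0|\ge\gamma\|v'\|$, then $|v_0|\ge\gamma\|v\|/2$, and one of $\pm(1,0)$ works.

Otherwise put $x=v'/\|v'\|$, and let $Z=y_ia_{j_i}^\top x$ for a uniformly random $i$. Whenever $b_i^\top v>0$, we have $Z>-\gamma$. So (3) gives $\mathbb P(Z\le-\gamma)\le t/s\le1/(2+\zeta)$. By (4), some $l$ has $|\langle T_l,x^{\otimes l}\rangle|>\gamma$. Hence
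$$x^\top Gx\ge\|T_l^\top x\|^2>\gamma^2 .$$
The selected eigenvectors therefore satisfy $\sum_i\lambda_i(e_i^\top x)^2\ge\gamma^2/2$, and one of them has $(e_i^\top x)^2\ge\gamma^2/(2\Theta)$. Since $\|v'\|\ge\|v\|/\sqrt2$, it has $|e_i^\top v'|\ge\gamma\|v\|/(2\sqrt\Theta)$.

The slack between this bound and $\alpha\|v\|$ allows us to use an approximate diagonalization of $G$, computed to polynomially many bits. □

Define a *branching step* at radius $r$ as follows. Project the given point onto $\mathcal W$, obtaining $w$, and stop the algorithm if $w$ is $s$-acceptable. Otherwise output $w$ and the points $w+(\alpha r/2)e$, for all vectors $e$ of Lemma 2.

Suppose that the given point is within $r$ of $w^*$. Then so is $w$. If $\|w^*-w\|>r/2$, the correct vector $e$ gives
$$\|w^*-w-(\alpha r/2)e\|^2\le r^2-\alpha^2r^2/2+\alpha^2r^2/4=(1-\alpha^2/4)r^2 .$$
So in all cases some output is within $(1-\alpha^2/8)r$ of $w^*$. We round the outputs to a fixed grid of mesh $2^{-\mathrm{poly}(N)}$, and use the factor $1-\alpha^2/10$ to allow for numerical error.

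**Step 3: few points survive at each scale.** Call a point $w$ *$r$-tight* if at least $\eta m/2$ subtasks satisfy $|u(w)|\le2r/\eta$. Put $\Lambda=400/\eta^3$.

**Lemma 3**

1. *If $w\in\mathcal W$ is not $s$-acceptable and $\|w-w^*\|\le r$, then $w$ is $r$-tight.*
2. *A set of $r$-tight points with pairwise distances greater than $\Lambda r$ has at most $8/\eta$ elements.*

*Proof* At least $s-t\ge\eta m$ of the witness subtasks have $u(w)<0\le u(w^*)$, and hence $|u(w)|\le|\bar a_j^\top(w^*-w)|$. By (G2), $\sum_j(\bar a_j^\top(w^*-w))^2\le2mr^2$. So at most $\eta^2m/2$ of these subtasks have $|u(w)|>2r/\eta$. This proves the first claim.

If a subtask is counted for two points $w,w'$ at distance greater than $\Lambda r$, then
$$|\bar a_j^\top(w-w')|\le4r/\eta\le\eta^2\|w-w'\|/100 .$$
By (G1), the two points share at most $\eta^2m/16$ subtasks. If there were $k=\lceil8/\eta\rceil$ such points, inclusion–exclusion would give at least
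$$\frac{k\eta m}2-\binom k2\frac{\eta^2m}{16}>\frac{k\eta m}4\ge2m$$
subtasks in total, which is impossible. □

**Step 4: the algorithm.** We maintain a radius $r$ and a list of at most $8/\eta$ points, one of which is within $r$ of $w^*$. Initially the list is $\{0\}$ and $r=R$. A *phase* consists of three operations.

1. Apply $h=\lceil10\alpha^{-2}\ln(4\Lambda)\rceil$ rounds of branching to the whole list, shrinking the radius by the factor $1-\alpha^2/10$ in each round. Some resulting point is within $r'=r/(4\Lambda)$ of $w^*$.
2. Project all points onto $\mathcal W$. Stop if one is $s$-acceptable. Otherwise discard those that are not $r'$-tight.
3. Greedily keep a maximal subset with pairwise distances greater than $\Lambda r'$.

By Lemma 3, the point near $w^*$ survives the second operation, and at most $8/\eta$ points survive the third. By maximality, one of them is within $(\Lambda+1)r'\le r/2$ of $w^*$. The invariant therefore holds with radius $r/2$.

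After $O(\ln(R/\xi'))=\mathrm{poly}(N)$ phases we have $r\le\xi'$. The projection of the nearest point is then $s$-acceptable, so the algorithm stops by the start of the next phase. For the other values of $t$, we abandon the run at that time.

Within a phase, the list has at most
$$(8/\eta)(1+\alpha^{-2})^h=\exp\big(O_\zeta(L^{q+2})\big)$$
points. The tensors have at most $d^q\le m$ entries, and the rounding keeps all points of polynomial size. This gives the stated running time. □

### 5.2 Proof of Theorem 3

Let $s,t,k$ be positive integers with $256\,t(k+1)\le s$, and let $\theta>0$ be rational. Call a family of vectors $b_i\in\mathbb R^{d+1}$ *regular* if it has the following two properties.

(R1) For every set $B$ of at most $t$ indices, $\sum_{i\in B}b_ib_i^\top\preceq(\theta/16)I$.

(R2) For every set $U$ of at least $s/2$ indices, at most $k$ eigenvalues of $\sum_{i\in U}b_ib_i^\top$ are below $2\theta$.

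Regularity is preserved by changing signs and by passing to subfamilies.

**Step 1: a cut from a regular family.**

**Lemma 4** *Given a regular rational family $b_1,\dots,b_s$ and a rational $\epsilon\in(0,1)$, one can compute in polynomial time a vector $z$ with the following property. If $b_i^\top v>\epsilon\|v\|$ for all but at most $t$ indices, then $z^\top v>0$.*

*Proof* Put
$$\sigma=\frac{\epsilon}{\lceil\sqrt{t\theta}\,\rceil},\qquad\kappa=\frac1{128t},\qquad q=\lceil\log_2(d+1)\rceil,\qquad c_i=\frac{b_i}{\sqrt\theta}.$$
For weights $\omega_i\in\{1,\frac12,\frac14,\dots\}$, define the rational quantities
$$S=\sigma^2I+\sum_i\omega_i^2c_ic_i^\top,\qquad\Pi=(I+S^q)^{-1},\qquad\ell_i=\omega_i^2\,c_i^\top S^{-1}\Pi c_i .$$
The matrix $\Pi$ is a smoothed projection onto the small eigendirections of $S$. Note that $\ell_i\ge0$ and $\sum_i\ell_i\le\operatorname{tr}\Pi$.

Start with all weights equal to one, and repeat the following.

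- If some $i$ has $\omega_i<1$ and $\ell_i\le\kappa$, double $\omega_i$.
- Otherwise, if some $i$ has $\ell_i\ge8\kappa$, halve $\omega_i$.
- Otherwise, return $z=\sum_i\omega_ib_i$.

*Termination.* The function $f(\lambda)=q^{-1}\ln(1+\lambda^{-q})$ has the increasing derivative $-1/(\lambda(1+\lambda^q))$. Hence $F(S)=\operatorname{tr}f(S)$ is convex on positive definite matrices, with gradient $-S^{-1}\Pi$.

By convexity, a doubling changes $F$ by at least $-3\ell_i\ge-3\kappa$, and a halving changes it by at least $\frac34\ell_i\ge6\kappa$. So every move increases the potential
$$F(S)+4\kappa\sum_i\log_2\omega_i$$
by at least $\kappa$. The potential starts non-negative and never exceeds $(d+1)\ln(2/\sigma^2)$. There are therefore polynomially many moves, and all numbers have polynomial size.

*At least $s/2$ weights always equal one.* Suppose that this holds before a halving. By (R2), at most $k$ eigenvalues of $S$ are below 2. Thus
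$$\operatorname{tr}\Pi\le k+(d+1)2^{-q}\le k+1 .$$
No doubling is available, so every index with $\omega_i<1$ has $\ell_i>\kappa$. So does the index about to be halved. There are at most $(k+1)/\kappa\le s/2$ such indices, and the property persists.

*No $t$ indices dominate.* Fix $v$ as in the statement. With the final weights, put $x_i=\omega_i|c_i^\top v|$ and $h=(v^\top Sv)^{1/2}\ge\sigma\|v\|>0$.

Since $\ell_i<8\kappa$, Cauchy–Schwarz gives
$$\omega_i|c_i^\top\Pi v|\le\sqrt{\ell_i}\,(v^\top S\Pi v)^{1/2}\le\frac{h}{4\sqrt t}.$$
Also $(I-\Pi)^2\preceq S$, because $(\lambda^q/(1+\lambda^q))^2\le\lambda$ for all $\lambda>0$. Hence $\|(I-\Pi)v\|\le h$.

Let $B$ index the $t$ largest $x_i$. Splitting $v=\Pi v+(I-\Pi)v$ and applying (R1) to the second part gives
$$\Big(\sum_{i\in B}x_i^2\Big)^{1/2}\le\frac h4+\frac h4=\frac h2 .$$
Consequently $\sum_Bx_i\le\sqrt t\,h/2$, and $x_i\le h/(2\sqrt t)$ outside $B$. Since $\sum_ix_i^2=h^2-\sigma^2\|v\|^2$, we obtain
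$$\sum_{i\notin B}x_i\ \ge\ \frac{2\sqrt t}{h}\Big(\frac34h^2-\sigma^2\|v\|^2\Big)\ \ge\ 3\sum_{i\in B}x_i-2\sqrt t\,\sigma\|v\| . \tag{5}$$
The inequality between the outer terms then holds for every set $B$ of at most $t$ indices.

*The cut.* Take $B$ to be the set of exceptional indices in the statement, and put $X=\sum_{i\notin B}\omega_ib_i^\top v$. Since $s/2>t$, some weight outside $B$ equals one, so $X>\epsilon\|v\|$. Multiplying (5) by $\sqrt\theta$ gives $\sum_B\omega_i|b_i^\top v|\le(X+2\epsilon\|v\|)/3$. Therefore $z^\top v\ge\frac23(X-\epsilon\|v\|)>0$. □

**Step 2: random directions are regular.**

**Lemma 5** *Fix $t$, and suppose that $s=\lceil\psi(t)/2\rceil\le m$. With probability at least $1-1/m$, the family $\bar a_1,\dots,\bar a_m$ is regular, with $k=O(\ln(em/t))$ and $\theta$ a fixed multiple of $s$.*

*Proof* Put $L(x)=\ln(em/x)$, $L=L(t)$ and $p=\lceil s/2\rceil$. Let $A_U$ be the matrix with rows $a_j^\top$, $j\in U$. The constants $c,C_1,C_2,\dots$ below do not depend on the constant $C$ in $\psi$.

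We shall prove, for a suitable $k=O(L)$, that
$$\|A_B\|^2\le C_1\psi(t)/C\qquad\text{whenever }|B|\le t, \tag{6}$$
$$\|A_UG\|_F^2\ge c\,pk\qquad\text{whenever }|U|=p\text{ and }G\in\mathbb R^{d\times k},\ G^\top G=I. \tag{7}$$

These bounds imply the lemma. By (7), fewer than $k$ eigenvalues of $A_U^\top A_U$ are below $cp$. This is also true, trivially, if $k>d$. By interlacing, adding the constant coordinate creates at most one more such eigenvalue. So (R2) holds with $\theta=cs/4$. The constant coordinate adds at most $t$ to the left side of (6). Thus (R1) and $256\,t(k+1)\le s$ hold for large $C$. Rounding changes each $A_U$ by at most $m2^{-m}$ in norm, which affects only the constants.

In the union bounds we use $\binom mx\le e^{xL(x)}$ and $xL(x)\ge\ln(em)$ for $1\le x\le m$.

*Subgaussian directions.* Let $X$ have independent, centered, unit-variance coordinates with bounded subgaussian norm. By [24, Theorem 2.1], for every matrix $Q$,
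$$\mathbb P\big(\big|\,\|QX\|-\|Q\|_F\big|>\lambda\big)\le2\exp(-c'\lambda^2/\|Q\|^2).$$

Fix integers $x,l\ge1$. Apply this inequality to $\|A_UG\|_F$ for every $U$ of size $x$ and every $G$ in a $1/10$-net of the operator-norm unit ball of $\mathbb R^{d\times l}$. The net has at most $21^{dl}$ elements. With probability at least $1-1/(em)$, all these pairs satisfy
$$\big|\,\|A_UG\|_F-\sqrt x\,\|G\|_F\big|\le\lambda:=C_2\sqrt{dl+xL(x)} .$$
The net property then gives $\|A_UG\|_F\le\frac{10}9(\sqrt{xl}+\lambda)$ on the whole ball. If $G$ has orthonormal columns, its nearest net point has Frobenius norm at least $\frac9{10}\sqrt l$. Hence
$$\|A_UG\|_F\ge\tfrac9{10}\sqrt{xl}-\lambda-\tfrac19(\sqrt{xl}+\lambda)\ge\tfrac34\sqrt{xl}-2\lambda .$$

The upper bound with $(x,l)=(t,1)$ gives (6). For (7), take $(x,l)=(p,k)$ with $k=\lceil128C_2^2L\rceil$. For large $C$ we have $p\ge\max\{t,128C_2^2d\}$, so $\lambda\le\sqrt{pk}/8$. This gives (7) with $c=1/4$.

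*Log-concave directions.* By [1, Theorem 3.6], if $m\le e^{\sqrt d}$ and $K\ge1$, then with probability at least $1-e^{-c'K\sqrt d}$, every nonempty $U$ satisfies
$$\|A_U\|\le C_3K\big(\sqrt d+\sqrt{|U|}\,L(|U|)\big).$$
If $d<\ln^2m$, we first append independent Gaussian coordinates to reach dimension $\lceil\ln^2m\rceil$. This changes only the constant, since $\ln(em)\le2\sqrt x\,L(x)$. For a large constant $K$, the failure probability is at most $m^{-2}$. We obtain (6), and also $\|A_U\|\le C_4\sqrt p\,L$ for $|U|=p$.

For fixed $U$ and $G$ as in (7), $A_UG$ is an isotropic log-concave vector in $\mathbb R^{pk}$. By the slicing theorem [20], its density is at most $C_5^{pk}$. Comparing with the volume of a ball, we find a constant $c_0\in(0,1)$ such that
$$\mathbb P\big(\|A_UG\|_F\le c_0\sqrt{pk}\big)\le e^{-pk}.$$

Take $k=\lceil4L\rceil$. Choose an operator-norm net of the matrices with orthonormal columns, with mesh $\delta=c_0/(2C_4L)$ and at most $(3/\delta)^{dk}$ elements. For large $C$ we have $p\ge2d\ln(3/\delta)$. The union bound over $U$ and the net then gives failure probability at most
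$$\exp\big(pL+dk\ln(3/\delta)-pk\big)\le e^{-pL}\le1/(em).$$
Passing from the net to an arbitrary $G$ loses at most $C_4\sqrt p\,L\,\delta\sqrt k=c_0\sqrt{pk}/2$. This gives (7) with $c=c_0^2/4$. □

**Step 3: conclusion.** Apply Lemma 5 to $t=1,2,4,\dots$. The total failure probability is at most $1/\sqrt m$ for large $m$, and for bounded $m$ the theorem is trivial. Rounding $t$ up to a power of two at most doubles $\psi(t)$, and there is nothing to prove when $\psi(t)\ge m$. It therefore suffices to treat a power of two $t$, and to show that fewer than $s=\lceil\psi(t)/2\rceil$ goals are missed.

For the first statement, suppose that a convex combination $w$ of points $w^l$ with $\nu(w^l)\le t$ misses at least $s$ goals. Choose violated subtasks from $s$ distinct goals, and let $b_i$ be their signed directions. For each $l$, we have $b_i^\top(w^l-w)>0$ for all but at most $t$ indices. For sufficiently small $\epsilon$, Lemma 4 gives $z$ with $z^\top(w^l-w)>0$ for every $l$. Averaging over $l$ yields a contradiction.

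For the second statement, run the central-cut ellipsoid method [17, Theorem 3.2.1] from the ball of radius $R+1$. At a center $w$, apply the first of these rules that is available.

1. If $\|w\|>R+1$, take $z=-w$.
2. If $w$ is farther than $\xi$ from its projection $\hat w$ onto $\mathcal W$, take $z=\hat w-w$.
3. If $w$ is $s$-acceptable, stop.
4. Otherwise, obtain $z$ from Lemma 4, applied to the witnesses of $w$ with $\epsilon=\xi/(4R+4)$.

Every cut satisfies $z^\top(w'-w)>0$ for all $w'$ within $\xi'$ of $w^*$. This is immediate for the first two rules. For the last it follows from (3), because $\|w'-w\|\le2R+2$. The ellipsoids thus always contain a ball of radius $\xi'$, and the method stops after polynomially many iterations. We run it for each power of two with this iteration limit, and return the best decision found. □

## 6 Conclusion

With Gaussian payoffs and arbitrary aspiration levels, tractability costs a factor of two in the number of missed goals. Quasi-convexity costs about a logarithmic factor, and the axioms of a coherent loss together cost at least a square root. Most of the loss in [26] is therefore avoidable in this model.

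Several questions remain. The algorithm of Theorem 1 is quasi-polynomial in $1/\eta$, and we do not know whether this is necessary. We have located the threshold only for Gaussian directions, and our hardness proof relies on the constraints defining $\mathcal W$. Our model also excludes goals that share directions, such as the graph problems in [26].
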